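# Leverage Frontiers under Heteroscedasticity with Many Instruments and Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study a linear instrumental variables model with a fixed design, a bounded scalar coefficient of interest, unrestricted coefficients on the exogenous regressors, and independent heteroscedastic errors with bounded variances. Suppose that the concentration parameter is of order $n$, and that the leverages due to the instruments and to the regressors are at most $p$ and $q$, where $p,q>0$ and $p+q<1$. I show that, under the rank restriction on the reduced form, all such designs admit a uniformly $\sqrt n$-consistent estimator if and only if $p+2q-pq<1$. Without the rank restriction, the condition for the two-stage least squares estimand is $p+2q\le 1$. Beyond each frontier, there are designs in which no estimator is uniformly consistent in the corresponding model. Between the frontiers, the rank restriction can therefore be indispensable for consistency. I also determine both minimax rates, up to constants, for every design and every instrument strength.

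**Keywords:** Instrumental Variables, Many Instruments, Many Regressors, Heteroscedasticity, Leverage, Incidental Parameters, Minimax Rates.

## 1 Introduction

This paper determines how far the minimum distance approach of Kolesár (2018) can be extended to heteroscedastic errors. In his model, the numbers of instruments and of exogenous regressors may both be proportional to the sample size $n$, and the coefficients on the regressors are unrestricted. With i.i.d. errors and strong identification, his estimators converge at the rate $\sqrt n$ whenever the two proportions sum to less than one. This holds whether or not the reduced-form coefficients are restricted to have rank one. He leaves open how to adapt the approach to heteroscedasticity.

In general, no adaptation exists. Suppose that the observations come in cells of three, that the regressors are cell indicators, and that the instruments interact these indicators with a variable taking the values $-1,0,1$ in each cell. With i.i.d. normal errors, limited information maximum likelihood (LIML) is $\sqrt n$-consistent in this design. If the correlation between the two reduced-form errors may vary across observations, no estimator is uniformly consistent.

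To locate the boundary, let $p$ and $q$ bound the leverage of an observation on the orthogonalized instruments and on the regressors. The table gives the condition under which all such designs allow uniformly $\sqrt n$-consistent estimation when the concentration parameter is of order $n$.

| Errors | Rank restriction | Condition |
|---|---|---|
| Homoscedastic, bounded fourth moments | imposed or not | $p+q<1$ (sufficient) |
| Heteroscedastic, bounded variances | imposed | $p+2q-pq<1$ (sharp) |
| Heteroscedastic, bounded variances | not imposed | $p+2q\le1$ (sharp) |

The last two rows follow from three results.

First, for an arbitrary design and instrument strength, I express the minimax rate in each model as the value of an optimization problem over quadratic forms. The lower bounds apply to all estimators. They use only normal errors with unit variances and correlations of at most $1/20$ in absolute value.

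Second, I derive the curved frontier. Inside it, the instruments can be reweighted so that Kolesár's moment condition holds under heteroscedasticity. On and beyond it, I construct designs in which consistency requires the concentration parameter to grow faster than the number of instruments. The same frontier decides whether the overidentifying restrictions can be tested in all designs. It also matters under exact homoscedasticity, if the errors are not identically distributed and have fewer than four moments.

Third, I derive the linear frontier. Without the rank restriction, reweighting the instruments changes the estimand, and the feasible region shrinks. In a design with cells of five, the coefficient is $\sqrt n$-estimable under the rank restriction and has no uniformly consistent estimator without it.

Two lines of work are closely related. The first concerns jackknife corrections. Chao et al. (2012) and Hausman et al. (2012) allow for heteroscedasticity with few regressors. Mikusheva and Sun (2022) show that consistency requires the concentration parameter to outgrow the square root of the number of instruments. With many regressors, the leave-out estimators of Kolesár (2013) and Kline, Saggio and Sølvsten (2020) need only $p+q<1$, but their variance grows with the coefficients on the regressors. The correction of Chao, Swanson and Woutersen (2023) is free of these coefficients, and the standard sufficient condition for its existence is $p+q<1/2$ (Horn and Horn, 1975). Kolesár et al. (2026) compare the two types of correction. Mikusheva and Sun (2024) obtain a centered statistic when $q<1/2$, although this condition alone does not keep the statistic informative. I replace these sufficient conditions by exact ones, and show that beyond the curved frontier the dependence on the coefficients cannot be avoided.

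The second line uses convex duality. Matching a simple estimator with a least favorable pair of distributions follows Donoho (1994) and Juditsky and Nemirovski (2009). My priors on the first stage generalize the normal random effects of Chamberlain and Imbens (2004). The counterexamples exploit an ambiguity familiar from factor analysis, between a diagonal matrix and a positive semi-definite one. Lemma 1 extends a theorem of Saunderson et al. (2012) on that problem.

Section 2 describes the model and gives two examples. Section 3 characterizes the minimax rates. Sections 4 and 5 derive the two frontiers, Section 6 treats specification tests, and Section 7 concludes. All proofs are in the appendix.

## 2 Setup

### 2.1 Model and assumptions

The outcome $y\in\mathbb R^n$ and the endogenous regressor $x\in\mathbb R^n$ have the reduced form
$$
Y=(y\;\;x)=Z(\pi_1\;\;\pi_2)+W(\psi_1\;\;\psi_2)+V .
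$$
The *design* consists of the non-random matrices $Z\in\mathbb R^{n\times k}$, $k\ge1$, and $W\in\mathbb R^{n\times\ell}$. They are normalized so that $(Z\;\;W)$ has orthonormal columns. Define the projections
$$
P=ZZ',\qquad Q=WW',\qquad N=I-Q,\qquad M=N-P .
$$
Let $p_i$, $q_i$ and $m_i=1-p_i-q_i$ be the diagonal elements of $P$, $Q$ and $M$. Write $\Pi=(\pi_1\;\;\pi_2)$ and $\mu_j=Z\pi_j$. The parameter of interest is the two-stage least squares estimand $\beta=\pi_1'\pi_2/\|\pi_2\|^2$.

**Assumption HE (Heteroscedastic errors).** The rows $v_i'$ of $V$ are independent, with mean zero and covariance matrices $\Omega_i\preceq 2I_2$.

For $r>0$, the unrestricted model $\mathcal U(r)$ consists of all distributions that satisfy Assumption HE, $\|\pi_2\|^2\ge r$, and $\|\pi_1\|\le\|\pi_2\|$. Thus $|\beta|\le1$, while $\psi_1$ and $\psi_2$ are arbitrary. The restricted model $\mathcal R(r)\subseteq\mathcal U(r)$ adds the rank restriction.

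**Assumption PR (Proportionality).** $\pi_1=\beta\pi_2$.

The strong identification assumed by Kolesár (2018) corresponds to $r=\lambda n$ for a fixed $\lambda>0$. From Section 4 on, I fix $p,q>0$ with $p+q<1$ and consider the following class of designs.

**Assumption LB (Leverage bounds).** $p_i\le p$ and $q_i\le q$ for all $i$.

Fix $\alpha\in(0,1/4]$. The minimax error in a model $\mathcal P$ is
$$
\operatorname{err}(\mathcal P)=\inf\Big\{\delta:\ \text{some estimator satisfies }\sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat\beta-\beta|>\delta)\le\alpha\Big\}.
$$
If it stays bounded away from zero, no estimator is uniformly consistent.

I write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|\operatorname{diag}A\|_1=\sum_i|A_{ii}|$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha,p,q,\lambda$ and the moment order $\nu$ introduced below, but not on $n$, $r$ or the design.

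### 2.2 Invariant moment conditions

Let $\mathcal A=\{A\in\mathbb R^{n\times n}:A=NAN\}$. For $A\in\mathcal A$, the statistic $Y'AY$ does not involve $\psi_1$ or $\psi_2$, and
$$
\mathbb E[Y'AY]=\Pi'Z'AZ\,\Pi+\sum_iA_{ii}\Omega_i. \tag{1}
$$
Kolesár's objective function is built from
$$
H=P-\frac{k}{n-k-\ell}M .
$$
This matrix has trace zero, which removes the last term in (1) when $\Omega_i$ is constant. Under Assumption HE, removing that term requires a zero diagonal.

Under Assumption PR, the first term in (1) equals $(\mu_2'A\mu_2)\,(\beta,1)'(\beta,1)$, so any positive definite $Z'AZ$ identifies $\beta$. Without it, $Z'AZ$ has to be proportional to the identity. This difference is the source of the two frontiers.

Let $\hat\beta_A$ denote the ratio $y'Ax/x'Ax$, truncated to $[-1,1]$ and set to zero if the denominator vanishes.

### 2.3 Two examples

In both examples the sample consists of identical cells, and the regressors are cell indicators.

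**Example 1 (Cells of three).** Each cell has one instrument, proportional to $(-1,0,1)'$. The residual direction is $(1,-2,1)'$. Let $D$ be diagonal, with elements $(1,-\tfrac12,1)$ in each cell. It leaves the instrument unchanged and maps the residual direction to the cell indicator. Hence
$$
NDN=P .
$$
Draw $\pi_2\sim\mathcal N(0,I_k)$ and set $\pi_1=\beta\pi_2$. Let the errors be normal, with unit variances and correlations $-\beta D_{ii}$. The covariance between $Ny$ and $Nx$ is then $\beta P-\beta NDN=0$, so $NY$ has the same distribution under $\beta$ and $-\beta$. The largest leverages are $p=1/2$ and $q=1/3$, and $p+2q-pq=1$.

In this design, the correction $N(P-\Theta)N$ of Mikusheva and Sun (2024), with $\Theta$ diagonal, achieves a zero diagonal at $\Theta=D$. The resulting matrix is zero.

**Example 2 (Cells of five).** Split each cell into groups of three and two, and use all within-group contrasts as instruments. The residual direction is $(2,2,2,-3,-3)'$. The diagonal matrix $D$ with elements $(1,1,1,-\tfrac23,-\tfrac23)$ commutes with $P$ and maps this direction to a multiple of the cell indicator. Therefore
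$$
NDN=PDP,\qquad \operatorname{tr}(PD)=4n/15 .
$$
Here $PDP$ is indefinite. It can be the covariance between $\mu_1$ and $\mu_2$, but not if they are proportional. With $p=2/3$ and $q=1/5$, we have $p+2q=16/15$ and $p+2q-pq=14/15$.

## 3 Minimax rates in a given design

Let $\mathcal G=\{\Gamma\succeq0:\Gamma=P\Gamma P,\ \operatorname{tr}\Gamma=r\}$. These are the second-moment matrices of a random first stage $\mu_2$ with average strength $r$. Define
$$
s(A,\Gamma)=\|\operatorname{diag}A\|_1+\|A(I+\Gamma)^{1/2}\|_F .
$$
The first term measures the bias of the moment condition, and the second its sampling noise. Let
$$
\begin{aligned}
\rho_{\mathcal R}&=\inf\{h>0:\ \text{some }A\in\mathcal A\text{ has }s(A,\Gamma)<h\operatorname{tr}(A\Gamma)\text{ for all }\Gamma\in\mathcal G\},\\
\rho_{\mathcal U}&=\inf_{A\in\mathcal A,\ A=A'}\ \max_{\Gamma\in\mathcal G}\ \big\{\|PAP-P\|+s(A,\Gamma)/r\big\}.
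\end{aligned}
$$

**Proposition 1.** *There are constants $c,C$, depending only on $\alpha$, such that for every design, every $r>0$, and $\mathcal P\in\{\mathcal R,\mathcal U\}$,*
$$
c\min\{\rho_{\mathcal P},1\}\le\operatorname{err}(\mathcal P(r))\le C\min\{\rho_{\mathcal P},1\}.
$$
*The upper bounds are attained by estimators $\hat\beta_A$ with $A\in\mathcal A$. The lower bounds continue to hold if the errors are known to be normal, with unit variances and correlations in $[-1/20,1/20]$. Furthermore, $\rho_{\mathcal R}\ge\sqrt{k+r}/r$.*

Thus, no procedure improves by more than a constant factor on the best moment condition of the form (1). In particular, a sequence of designs admits a uniformly consistent estimator exactly when $\rho_{\mathcal P}\to0$. The last inequality recovers the necessary condition $r/\sqrt k\to\infty$ of Mikusheva and Sun (2022).

## 4 Estimation under the rank restriction

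### 4.1 The leverage frontier

The diagonal of $H$ vanishes only if $p_i$ is proportional to $m_i$. I restore this balance by adding to $P$ a positive semi-definite matrix that annihilates $W$. Such an addition cannot weaken the signal. The next lemma shows which diagonals can be obtained in this way while keeping the added matrix bounded.

**Lemma 1.** *Let $\gamma>0$, and suppose that*
$$
q_i\le u_i\le 2\gamma(1-q_i)-\gamma^2q_i,\qquad i=1,\dots,n .
$$
*Then there is a symmetric matrix $B$ with $0\preceq B\preceq2\gamma N$ and $B_{ii}=u_i$ for all $i$.*

Saunderson et al. (2012, Theorem 4.2) show that a positive semi-definite matrix with unit diagonal annihilates $W$ if $\max_iq_i<1/2$. This follows by taking $\gamma=1$ and $u_i=1/2$. The frontier below requires both unequal diagonal elements and the bound on $B$.

**Proposition 2.** *Let $\eta=1-p-2q+pq$.*

*(i) Suppose that $\eta>0$. For every design satisfying Assumption LB, there is a symmetric $A\in\mathcal A$ with*
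$$
\operatorname{diag}A=0,\qquad Z'AZ\succeq I_k,\qquad\|A\|\le3/\eta .
$$
*For every $r>0$ and every distribution in $\mathcal R(r)$, $|\hat\beta_A-\beta|\le C\sqrt{n+r}/r$ with probability at least $1-\alpha$.*

*(ii) Suppose that $\eta\le0$. For all large $n$, there are designs satisfying Assumption LB, with $k/n\to p/(2-p)$, such that $\operatorname{err}(\mathcal R(r))\ge c\min\{k/r,1\}$ for every $r>0$.*

With $r=\lambda n$, the worst-case error jumps from order $n^{-1/2}$ to order one at $\eta=0$. The matrix in part (i) can be computed from the design by semi-definite programming. When $k$ is proportional to $n$, Proposition 1 shows that the resulting estimator is rate-optimal for every $r$.

Part (ii) is a statement about the worst design. Some designs with $\eta\le0$ are harmless: if the leverages are constant, then $H$ itself has a zero diagonal. The proof shows that the lower bound applies to Example 1.

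### 4.2 Stronger assumptions

One may try to escape part (ii) by bounding the coefficients on the regressors, or by returning to homoscedasticity. Let $r=\lambda n$, and define two submodels of $\mathcal R(r)$:

- For $b\ge0$, possibly depending on $n$, the model $\mathcal R^{b}$ requires $\|W\psi_j\|^2/n\le b^2$ for $j=1,2$.
- For $2<\nu\le4$, the model $\mathcal R^{\mathrm{hom}}_\nu$ requires $\Omega_1=\dots=\Omega_n$ and $(\mathbb E\|v_i\|^\nu)^{1/\nu}\le3$. The errors need not be identically distributed.

**Proposition 3.** *Under Assumption LB,*
$$
\operatorname{err}(\mathcal R^b)\le C\min\Big\{\frac{1+b}{\sqrt n},1\Big\},\qquad
\operatorname{err}(\mathcal R^{\mathrm{hom}}_\nu)\le Cn^{-(1-2/\nu)} .
$$
*If $\eta\le0$ and $n$ is large, then in the designs of Proposition 2(ii) both inequalities also hold in reverse, with $c$ in place of $C$. The constants do not depend on $b$.*

The first rate is attained by a leave-out estimator. In these designs, its sensitivity to the size of $W\psi_j$ is therefore shared by every estimator. The second rate is attained by $\hat\beta_H$, which is Kolesár's unrestricted minimum distance estimator, up to truncation. In contrast, if $\eta>0$, Proposition 2(i) gives the rate $n^{-1/2}$ for all $b$ and $\nu$.

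## 5 Estimation without the rank restriction

Assumption PR can fail because treatment effects are heterogeneous, or because the instruments have direct effects on the outcome. To keep $Z'AZ=I_k$, I use corrections that have $M$ as a factor on at least one side. This is more flexible than the usual correction $M\Theta M$, because it also uses products of residuals with fitted values.

**Proposition 4.**

*(i) Suppose that $p+2q\le1$. For every design satisfying Assumption LB, there is a diagonal matrix $\Theta$ such that*
$$
A=P-\frac{p}{1-p-q}M-\frac12(M\Theta N+N\Theta M)
$$
*satisfies $\operatorname{diag}A=0$, $Z'AZ=I_k$ and $\|A\|\le3/(1-p-q)$. For every $r>0$ and every distribution in $\mathcal U(r)$, $|\hat\beta_A-\beta|\le C\sqrt{n+r}/r$ with probability at least $1-\alpha$.*

*(ii) Suppose that $p+2q>1$. For all large $n$, there are designs satisfying Assumption LB such that $\operatorname{err}(\mathcal U(r))\ge c\min\{n/r,1\}$ for every $r>0$.*

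Combining Propositions 2(i) and 4(ii), whenever
$$
1<p+2q<1+pq ,
$$
there are designs in which $\operatorname{err}(\mathcal R(\lambda n))$ is of order $n^{-1/2}$ and $\operatorname{err}(\mathcal U(\lambda n))$ is of order one. The proof shows that Example 2 is such a design. With i.i.d. errors, dropping the rank restriction adds a finite amount to the asymptotic variance (Kolesár, 2018, Proposition 3). With heteroscedastic errors, it can rule out uniform consistency.

## 6 Tests of overidentifying restrictions

Since the rank restriction can matter this much, it is useful to know when it can be checked. Let $r=\lambda n$. Consider testing $\mathcal R(r)$ against the alternative $\mathcal U_\Delta$, the part of $\mathcal U(r)$ in which the smallest eigenvalue of $\Pi'\Pi$ is at least $\Delta$.

**Proposition 5.**

*(i) Suppose that $\eta>0$ and Assumption LB holds, and let $A$ be the matrix in Proposition 2(i). For some constant $C_0$, the test that rejects when the smallest eigenvalue of $Y'AY$ exceeds $C_0\sqrt n$ has size at most $\alpha$. Its power is at least $1-\alpha$ throughout $\mathcal U_\Delta$ if $\Delta\ge5C_0\sqrt n$.*

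*(ii) Suppose that $\eta\le0$. In the designs of Proposition 2(ii), for some $c>0$ and all large $n$, no test has size at most $1/4$ and power at least $3/4$ throughout $\mathcal U_{cn}$.*

The statistic is an analog of the minimum eigenvalue statistic in Kolesár (2018, Section 6). Testing is governed by the curved frontier. Between the two frontiers, the restriction that makes $\beta$ estimable is therefore itself testable.

## 7 Conclusion

I have found the exact leverage conditions under which many-instrument estimation remains uniformly consistent in all designs, when the errors are heteroscedastic and the coefficients on the regressors are unrestricted. The conditions depend on whether the reduced form has rank one. In every design, a quadratic moment condition attains the minimax rate.

These results concern rates. The error bounds and the critical value $C_0\sqrt n$ use the variance bound in Assumption HE, and are conservative. I have not derived efficiency constants or consistent standard errors for the new estimators.

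# Appendix

Throughout, $\langle A,B\rangle=\operatorname{tr}(A'B)$. I use three published results.

- **Minimax theorem (Sion, 1958).** If $f(a,g)$ is continuous, convex in $a$ on a convex set, and concave in $g$ on a compact convex set, then $\inf_a\max_gf=\max_g\inf_af$.
- **Diagonals of projections (Horn, 1954).** A vector in $[0,1]^j$ whose elements sum to an integer $\ell$ is the diagonal of $UU'$ for some $U\in\mathbb R^{j\times\ell}$ with $U'U=I_\ell$.
- **Moment inequality (von Bahr and Esseen, 1965).** For independent mean-zero $\xi_i$ and $1\le t\le2$, $\mathbb E|\sum_i\xi_i|^t\le2\sum_i\mathbb E|\xi_i|^t$.

## A Auxiliary Lemmata

**Lemma A.1.** *Let $A$ be any $n\times n$ matrix.*

*(i) Let $f_1,f_2\in\mathbb R^n$ be fixed. Let the pairs $(\epsilon_i,\tilde\epsilon_i)$ be independent, with mean zero and variances at most 4. Then*
$$
\mathbb E|(f_1+\epsilon)'A(f_2+\tilde\epsilon)-f_1'Af_2|\le2(\|Af_2\|+\|A'f_1\|)+6(\|\operatorname{diag}A\|_1+\|A\|_F).
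$$

*(ii) Suppose that $|\beta|\le1$ and that, for some $g,\delta>0$,*
$$
\mathbb E|(y-\beta x)'Ax|\le\delta g,\qquad\mathbb E|x'Ax-g|\le\max\{\delta,\alpha/4\}\,g .
$$
*Then $|\hat\beta_A-\beta|\le8\delta/\alpha$ with probability at least $1-\alpha$.*

Under Assumption HE, part (i) applies to the errors in $y$, $x$ and $y-\beta x$.

*Proof.* (i) The two linear terms have standard deviations at most $2\|Af_2\|$ and $2\|A'f_1\|$. The diagonal term satisfies $\mathbb E|\sum_iA_{ii}\epsilon_i\tilde\epsilon_i|\le4\|\operatorname{diag}A\|_1$. The remaining terms, $A_{ij}\epsilon_i\tilde\epsilon_j+A_{ji}\epsilon_j\tilde\epsilon_i$ for $i<j$, are uncorrelated and have mean zero. Their variances are at most $32(A_{ij}^2+A_{ji}^2)$.

(ii) If $\delta\ge\alpha/4$, the claim holds because the error never exceeds 2. Otherwise, by Markov's inequality, each of the events $x'Ax<g/2$ and $|(y-\beta x)'Ax|>2\delta g/\alpha$ has probability at most $\alpha/2$. ∎

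**Lemma A.2.** *Let $D$ be diagonal with $\|D\|\le1$. For $\sigma\in\{-1,0,1\}$, let $\mathbb P_\sigma$ be the distribution of $Y$ when the following are drawn independently:*

- *$(\mu_1,\mu_2)$, jointly normal in the column space of $Z$, with mean zero, covariance matrices $G_1$ and $G_2$, and $\mathbb E[\mu_1\mu_2']=\sigma X$;*
- *$\psi_1$ and $\psi_2$, each $\mathcal N(0,b^2I_\ell)$;*
- *the errors $v_i$, normal with mean zero, unit variances and correlation $-\sigma D_{ii}$.*

*Then any two of these distributions are within total variation distance $2\zeta$, where*
$$
\zeta^2=\|(I+G_1)^{-1/2}(X-NDN)(I+G_2)^{-1/2}\|_F^2+\frac{\|D\|_F^2}{1+b^2}.
$$

*Proof.* We may assume $\zeta\le1/2$. Under $\mathbb P_\sigma$, the vectors $y$ and $x$ are jointly normal, with covariance matrices $\Sigma_j=I+G_j+b^2Q$ and cross-covariance $\sigma(X-D)$. Let $\Lambda=\Sigma_1^{-1/2}(X-D)\Sigma_2^{-1/2}$, and note that
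$$
\Sigma_j^{-1/2}=(I+G_j)^{-1/2}N+(1+b^2)^{-1/2}Q .
$$
Thus $\|N\Lambda N\|_F^2$ is the first term of $\zeta^2$. The other three blocks of $\Lambda$ do not involve $X$, and each has at least one factor $(1+b^2)^{-1/2}$. Hence $\|\Lambda\|_F\le\zeta$.

The Kullback–Leibler divergence of $\mathbb P_{\pm1}$ from $\mathbb P_0$ is $-\frac12\log\det(I-\Lambda\Lambda')\le\zeta^2$. The result follows from Pinsker's inequality and the triangle inequality. ∎

**Lemma A.3.** *If $\mu\sim\mathcal N(0,G)$ with $G\neq0$, then $\mathbb P(\|\mu\|^2\le u\operatorname{tr}G)\le\sqrt{eu}$ for all $u>0$.*

*Proof.* Let $g_j$ be the eigenvalues of $G/\operatorname{tr}G$. Markov's inequality, applied to $\exp\{-\|\mu\|^2/(2u\operatorname{tr}G)\}$, bounds the probability by $e^{1/2}\prod_j(1+g_j/u)^{-1/2}\le e^{1/2}(1+1/u)^{-1/2}$. ∎

## B Proofs

### Proof of Proposition 1

*The bound on $\rho_{\mathcal R}$.* For $\Gamma=(r/k)P$ and any $A\in\mathcal A$,
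$$
s(A,\Gamma)\ge\sqrt{1+r/k}\,\|PAP\|_F\ge\frac{\sqrt{k+r}}{k}\operatorname{tr}(AP)=\frac{\sqrt{k+r}}{r}\operatorname{tr}(A\Gamma).
$$

*Upper bound in $\mathcal R(r)$.* Let $h>\rho_{\mathcal R}$ and $\omega=\alpha/104$. Since the error of a truncated estimator is at most 2, it suffices to consider $h\le\omega^2$. Take $A$ as in the definition of $\rho_{\mathcal R}$, scaled so that $\min_{\Gamma\in\mathcal G}\operatorname{tr}(A\Gamma)=r$. Write $\mu=\mu_2$. Evaluating the defining inequality at the minimizing $\Gamma$ and at $\Gamma=r\mu\mu'/\|\mu\|^2$ gives
$$
\|\operatorname{diag}A\|_1+\|A\|_F\le hr,\qquad\|A\mu\|\le h\,\mu'A\mu,\qquad\mu'A\mu\ge r .
$$

These bounds do not control $\|A'\mu\|$, which enters the noise in the denominator. I therefore use $\tilde A=A+G$, where $G=PAA'P/(\omega^2r)$. The matrix $G$ is positive semi-definite, with $\operatorname{tr}G\le h^2r/\omega^2\le hr$. Let $g=\mu'\tilde A\mu$. Then
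$$
g\ge r+\frac{\|A'\mu\|^2}{\omega^2r}\ge\frac{2\|A'\mu\|}{\omega},\qquad
\|G\mu\|^2\le\operatorname{tr}(G)\,\mu'G\mu\le\frac{h^2g^2}{\omega^2}.
$$
Consequently,
$$
\|\tilde A\mu\|\le2hg/\omega\le2\omega g,\qquad\|\tilde A'\mu\|\le2\omega g,\qquad\|\operatorname{diag}\tilde A\|_1+\|\tilde A\|_F\le3hg .
$$
By Lemma A.1(i), $\mathbb E|(y-\beta x)'\tilde Ax|\le22hg/\omega$ and $\mathbb E|x'\tilde Ax-g|\le26\omega g=\alpha g/4$. Lemma A.1(ii) then bounds the error of $\hat\beta_{\tilde A}$ by $Ch$.

*Upper bound in $\mathcal U(r)$.* Let a symmetric $A\in\mathcal A$ attain the value $h$ in the definition of $\rho_{\mathcal U}$. Then $\|PAP-P\|\le h$ and $\|\operatorname{diag}A\|_1+\|A\|_F\le hr$. Also, $\|A\mu\|\le h\sqrt r\|\mu\|$ for every $\mu$ in the column space of $Z$.

Let $g=\|\mu_2\|^2\ge r$. The vector $\mu_1-\beta\mu_2$ is orthogonal to $\mu_2$ and has norm at most $\sqrt g$. Hence $|(\mu_1-\beta\mu_2)'A\mu_2|\le hg$ and $|\mu_2'A\mu_2-g|\le hg$. By Lemma A.1(i), the conditions of Lemma A.1(ii) hold with $\delta=11h$.

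*Lower bound in $\mathcal R(r)$.* Set $t=1/20$ and $K=10^7$, and let $0<h<\min\{\rho_{\mathcal R},1\}$. For each $A\in\mathcal A$,
$$
\max_{\Gamma\in\mathcal G}\{s(A,\Gamma)-h\langle A,\Gamma\rangle\}\ge0 .
$$
The expression in braces is convex in $A$. It is concave in $\Gamma$, because $\|A(I+\Gamma)^{1/2}\|_F^2$ is affine in $\Gamma$. By the minimax theorem, a single $\Gamma\in\mathcal G$ satisfies $s(A,\Gamma)\ge\langle A,h\Gamma\rangle$ for all $A\in\mathcal A$.

Let $S=(I+\Gamma)^{1/2}$, which commutes with $N$ and $P$. On $\mathcal A$, the function $s(\cdot,\Gamma)$ is the support function of the compact convex set
$$
\{NDN+FS:\ D\text{ diagonal},\ \|D\|\le1,\ F\in\mathcal A,\ \|F\|_F\le1\}. \tag{2}
$$
Therefore $h\Gamma=NDN+FS$ for some such $D$ and $F$.

Draw $\mu_2\sim\mathcal N(0,K\Gamma)$ and set $\mu_1=\sigma(th/K)\mu_2$, for $\sigma=\pm1$. Apply Lemma A.2 with $X=th\Gamma$ and with $tD$ in place of $D$. Since $X-tNDN=tFS$ and $\|S(I+K\Gamma)^{-1/2}\|\le1$, the first term of $\zeta^2$ is at most $t^2$. For large $b$, the distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is thus at most $0.11$.

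By Lemma A.3, the parameters lie in $\mathcal R(r)$ with probability at least $0.99$. Suppose an estimator had error below $th/K$ with probability at least $3/4$ throughout $\mathcal R(r)$. Its sign would equal $\sigma$ with probability at least $0.74$ under each $\mathbb P_\sigma$. The distance would then be at least $0.48$, a contradiction. Hence $\operatorname{err}(\mathcal R(r))\ge th/K$.

*Lower bound in $\mathcal U(r)$.* Let $h=\rho_{\mathcal U}$. Taking $A=0$ shows that $h\le1$. By the minimax theorem, some $\Gamma\in\mathcal G$ satisfies
$$
r\|PAP-P\|+s(A,\Gamma)\ge rh\quad\text{for all symmetric }A\in\mathcal A .
$$
With $S=(I+\Gamma)^{1/2}$, the left side is the maximum of
$$
\operatorname{tr}X+\langle A,\,NDN+FS-X\rangle
$$
over $(D,F)$ as in (2) and over symmetric $X=PXP$ with $\operatorname{tr}|X|\le r$. Here $|X|=(X^2)^{1/2}$. By a second application of the minimax theorem, a single triple $(D,F,X)$ makes this expression at least $rh$ for all symmetric $A\in\mathcal A$. It follows that
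$$
X=NDN+\tfrac12(FS+SF'),\qquad\operatorname{tr}X\ge rh .
$$
Multiplying the first relation by $P$, taking traces, and using $\|SP\|_F^2=k+r$ gives
$$
\operatorname{tr}(PD)\ge rh-\sqrt{k+r}. \tag{3}
$$

Let $G=\Gamma+|X|$, so that $r\le\operatorname{tr}G\le2r$. Apply Lemma A.2 with $G_1=G$ and $G_2=KG$, and with $tX$ and $tD$ in place of $X$ and $D$. This is a valid joint distribution for $(\mu_1,\mu_2)$, because $G_j\succeq|X|$. Since $S^2\preceq I+G_j$, the first term of $\zeta^2$ is again at most $t^2$. For large $b$, the distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is at most $0.11$. By Markov's inequality and Lemma A.3, with probability at least $0.97$,
$$
\|\mu_1\|^2\le100\operatorname{tr}G\le\|\mu_2\|^2\le200Kr ,
$$
in which case the parameters lie in $\mathcal U(r)$.

Suppose that $\hat\beta$ has error at most $\delta$ with probability at least $3/4$ throughout $\mathcal U(r)$. We may assume $|\hat\beta|\le1$. Write
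$$
y'Px=\mu_1'\mu_2-\sigma t\operatorname{tr}(PD)+\xi_1,\qquad x'Px-k=\|\mu_2\|^2+\xi_2 .
$$
Each $\xi_j$ consists of linear forms in the errors, with coefficients $\mu_1$ and $\mu_2$, and a centered quadratic form in the $2k$ normal variables $Z'V$. Hence $\mathbb E\xi_j^2\le C(k+r)$. The statistic $T=y'Px-\hat\beta(x'Px-k)$ satisfies
$$
T+\sigma t\operatorname{tr}(PD)=(\beta-\hat\beta)\|\mu_2\|^2+\xi_1-\hat\beta\xi_2 .
$$
For a suitable $C$, the right side is at most $C(r\delta+\sqrt{k+r})$ in absolute value with probability at least $0.7$.

If $t\operatorname{tr}(PD)$ exceeded this bound, the sign of $T$ would reveal $\sigma$ with probability at least $0.7$, which is impossible. By (3) and $h\le1$,
$$
h\le C\big(\delta+\min\{\sqrt{k+r}/r,\,1\}\big).
$$
Since $\mathcal R(r)\subseteq\mathcal U(r)$, the earlier parts of the proof bound the minimum by $C\delta$. Thus $\delta\ge ch$. Both lower bounds used only normal errors with unit variances and correlations in $[-t,t]$. ∎

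### Proof of Lemma 1

The set $\{\operatorname{diag}B:0\preceq B\preceq2\gamma N\}$ is compact and convex. By the separating hyperplane theorem, it contains $u$ if, for every $d\in\mathbb R^n$, some such $B$ satisfies $\sum_id_i(B_{ii}-u_i)\le0$.

Partition the observations into $I_+=\{i:d_i\ge0\}$ and its complement $I_-$. It suffices to find $B$ with
$$
B_{ii}\le q_i\ \text{ on }I_+,\qquad B_{ii}\ge2\gamma(1-q_i)-\gamma^2q_i\ \text{ on }I_- . \tag{4}
$$
Write $N=UU'$ with $U'U=I$. Let $U_+$ and $U_-$ collect the rows of $U$ in $I_+$ and $I_-$, so that $U_+'U_++U_-'U_-=I$. Define $\varphi(z)=\min\{(1-z)/z,\,2\gamma\}$ on $(0,1]$ and $\varphi(0)=2\gamma$. Set
$$
B=U\,\varphi(U_+'U_+)\,U' .
$$
Since $0\le\varphi\le2\gamma$, we have $0\preceq B\preceq2\gamma N$.

Let $N_\pm=U_\pm U_\pm'$ be the diagonal blocks of $N$. By the singular value decompositions of $U_+$ and $U_-$, the corresponding blocks of $B$ are
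$$
B_+=N_+\varphi(N_+),\qquad B_-=N_-\varphi(I-N_-).
$$
For $z\in[0,1]$, we have $z\varphi(z)\le1-z$ and
$$
z\varphi(1-z)=\min\Big\{\frac{z^2}{1-z},\,2\gamma z\Big\}\ge2\gamma z-\gamma^2(1-z),
$$
where the last step uses $(z-\gamma(1-z))^2\ge0$. Hence $B_+\preceq I-N_+$ and $B_-\succeq2\gamma N_--\gamma^2(I-N_-)$. Taking diagonal elements gives (4). ∎

### Proof of Proposition 2

(i) Let $\gamma=(1-q)/q$ and $\varepsilon=\eta/q$, so that $\varepsilon=\gamma(1-p-q)-q$. Set $u_i=\gamma m_i-\varepsilon p_i$. Then
$$
u_i\ge\gamma(1-p-q)-\varepsilon=q\ge q_i .
$$
Also, because $\gamma q_i\le1-q_i$,
$$
u_i\le\gamma(1-q_i)\le2\gamma(1-q_i)-\gamma^2q_i .
$$
Take $B$ from Lemma 1, and let
$$
A=P+(B-\gamma M)/\varepsilon .
$$
This matrix lies in $\mathcal A$ and has a zero diagonal, and $Z'AZ=I_k+Z'BZ/\varepsilon\succeq I_k$. Its eigenvalues lie between $-\gamma/\varepsilon$ and $1+2\gamma/\varepsilon$. Since $\gamma/\varepsilon\le1/\eta$ and $\eta\le1$, we get $\|A\|\le3/\eta$.

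For the error bound, let $g=\mu_2'A\mu_2\ge\|\mu_2\|^2\ge r$. By Lemma A.1(i), the conditions of Lemma A.1(ii) hold with $\delta=6\|A\|(\sqrt r+\sqrt n)/r$.

(ii) Let $a=1-p$. The condition $\eta\le0$ is equivalent to $a/(1+a)\le q$. Let $\ell$ be the largest integer such that $j+\ell\le n$, where $j=\lceil\ell/a\rceil$. The boundedly many remaining observations receive zero rows in $Z$, $W$ and $D$, and I omit them from the notation.

Choose $U\in\mathbb R^{j\times\ell}$ with $U'U=I_\ell$ whose first $j-1$ rows have squared norm $a$. The last row then has squared norm at most $a$. Define
$$
W=\frac1{\sqrt{1+a}}\begin{pmatrix}U\\-\sqrt a\,I_\ell\end{pmatrix},\qquad
R=\frac1{\sqrt{1+a}}\begin{pmatrix}\sqrt a\,U\\I_\ell\end{pmatrix},
$$
$$
P_0=\begin{pmatrix}I_j-UU'&0\\0&0\end{pmatrix},\qquad
D=\begin{pmatrix}I_j&0\\0&-aI_\ell\end{pmatrix}.
$$
Then $N=P_0+RR'$, $DP_0=P_0$ and $DR=\sqrt a\,W$. It follows that $NDN=P_0$.

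Only observation $j$ can have leverage above $p$ in $P_0$. Let $w$ be the $j$th column of $P_0$, normalized to unit length, and let the instruments have the projection matrix $P=P_0-ww'$. Then $p_i\le p$ for $i<j$, and $p_i=0$ for $i\ge j$. Also, $q_i\le a/(1+a)\le q$ for all $i$. So Assumption LB holds, $k=j-\ell-1$ satisfies $k/n\to p/(2-p)$, and
$$
NDN=P+ww',\qquad\|D\|\le1,\qquad\|w\|\le1 . \tag{5}
$$

For $A\in\mathcal A$ and $\Gamma=(r/k)P$, equation (5) gives
$$
\frac kr\operatorname{tr}(A\Gamma)=\langle A,D\rangle-w'Aw\le\|\operatorname{diag}A\|_1+\|A\|_F\le s(A,\Gamma).
$$
Hence $\rho_{\mathcal R}\ge k/r$, and Proposition 1 applies. Example 1 satisfies (5) with $w=0$. ∎

### Proof of Proposition 3

*Upper bounds.* For $\mathcal R^b$, use the leave-out matrix $A=P-M\Theta$, where $\Theta$ is diagonal with $\Theta_{ii}=p_i/m_i$. It has a zero diagonal and $\|A\|\le C$. It need not lie in $\mathcal A$, but $f_1'Af_2=f_1'Pf_2$ for all $f_1,f_2$ in the column space of $(Z\;\;W)$. With $g=\|\mu_2\|^2$, Lemma A.1(i) bounds both expectations in Lemma A.1(ii) by $C(\sqrt g+(1+b)\sqrt n)$. Since $g\ge\lambda n$, we may take $\delta=C(1+b)/\sqrt n$.

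For $\mathcal R^{\mathrm{hom}}_\nu$, use $A=H$. Since $k\le pn$ and $\ell\le qn$, we have $\|H\|\le C$. In Lemma A.1(i), the diagonal enters only through $\mathbb E|\sum_iH_{ii}\epsilon_i\tilde\epsilon_i|$. By homoscedasticity and $\operatorname{tr}H=0$, centering the summands does not change this sum. The von Bahr–Esseen inequality with exponent $\nu/2$ then bounds the expectation by $Cn^{2/\nu}$. Lemma A.1(ii) applies with $g=\|\mu_2\|^2$ and $\delta=Cn^{2/\nu-1}$.

*Lower bounds.* Let $\tau=2r/k$, which is bounded away from zero and infinity. For $h>0$ with $h\le1/2$ and $h\tau\le1$, apply Lemma A.2 with
$$
G_1=h^2\tau P,\qquad G_2=\tau P,\qquad X=h\tau P,
$$
and with $h\tau D$ in place of $D$. By (5),
$$
\zeta^2\le h^2\tau^2\Big(1+\frac n{1+b^2}\Big). \tag{6}
$$
For $\sigma=\pm1$, we have $\mu_1=\sigma h\mu_2$. With probability tending to one, $\|\mu_2\|^2\ge r$. Since $\ell\le n/2$, we also have $\|\psi_j\|^2\le nb^2$ with probability tending to one, uniformly in $b$.

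For $\mathcal R^b$, take $h=c\min\{(1+b)/\sqrt n,1\}$, with $c$ small enough that $\zeta\le0.1$. An estimator with error below $h$ with probability at least $3/4$ would force the distance between $\mathbb P_1$ and $\mathbb P_{-1}$ to be at least $1/2-o(1)$. This contradicts Lemma A.2.

For $\mathcal R^{\mathrm{hom}}_\nu$, take $b^2=n$ and $h\tau=(100n)^{2/\nu-1}/20$, so that again $\zeta\le0.1$. Add to each $v_i$ an independent vector $J_i$. With probability $1-1/(100n)$ it equals zero. Otherwise it is normal, with mean zero and covariance matrix
$$
100nh\tau\begin{pmatrix}1&\sigma D_{ii}\\\sigma D_{ii}&1\end{pmatrix}.
$$
Every $v_i+J_i$ then has covariance matrix $(1+h\tau)I_2$.

A centered bivariate normal vector with unit variances has $L^4$ norm below 2. The $L^\nu$ norm of $v_i+J_i$ is therefore at most
$$
2+2(100n)^{-1/\nu}(100nh\tau)^{1/2}\le3 .
$$
So the new errors satisfy the conditions of $\mathcal R^{\mathrm{hom}}_\nu$. All $J_i$ vanish with probability at least $0.99$, so the distance between the two distributions of $Y$ is at most $0.22$. The same contradiction gives $\operatorname{err}(\mathcal R_\nu^{\mathrm{hom}})\ge h$. ∎

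### Proof of Proposition 4

(i) Let $\kappa=p/(1-p-q)$ and $f_i=p_i-\kappa m_i$, and let $\theta$ be the diagonal of $\Theta$. The condition $\operatorname{diag}A=0$ reads $(M\circ N)\theta=f$, where $\circ$ is the elementwise product.

Let $t_i=1-p_i-2q_i$. Because $p+2q\le1$, we have $t_i\ge(p-p_i)+2(q-q_i)\ge0$. Hence
$$
|f_i|=(1+\kappa)(p-p_i)+\kappa(q-q_i)\le(1+\kappa)t_i .
$$
Since $M$ and $N$ are projections, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$
\sum_{j\ne i}|M_{ij}N_{ij}|\le\sqrt{m_i(1-m_i)\,q_i(1-q_i)}\le\frac{m_i(1-q_i)+(1-m_i)q_i}2=M_{ii}N_{ii}-\frac{t_i}2 .
$$
For $\varepsilon>0$, the matrix $M\circ N+\varepsilon I$ is therefore strictly diagonally dominant. Let $\theta^\varepsilon$ solve $(M\circ N+\varepsilon I)\theta^\varepsilon=f$. At an index $i$ maximizing $|\theta_i^\varepsilon|$,
$$
(t_i/2+\varepsilon)|\theta_i^\varepsilon|\le|f_i|\le(1+\kappa)t_i .
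$$
So all elements of $\theta^\varepsilon$ are at most $2(1+\kappa)$ in absolute value. Any limit point as $\varepsilon\to0$ solves $(M\circ N)\theta=f$ and obeys the same bound.

It follows that $\|A\|\le3(1+\kappa)\le3/(1-p-q)$. Moreover, $A\in\mathcal A$, and $Z'AZ=I_k$ because $MZ=0$. The error bound follows from the upper bound for $\mathcal U(r)$ in the proof of Proposition 1, with $h\le\|A\|\sqrt{n+r}/r$.

(ii) Suppose first that a design admits a diagonal $D$ with $\|D\|\le1$ and $NDN=PDP$. The matrix $PDP$ has rank at most $k$ and norm at most one. So for every symmetric $A\in\mathcal A$,
$$
\|\operatorname{diag}A\|_1\ge\langle A,D\rangle=\langle PAP,PDP\rangle\ge\operatorname{tr}(PD)-k\|PAP-P\| .
$$
Therefore
$$
\rho_{\mathcal U}\ge\operatorname{tr}(PD)/\max\{k,r\}. \tag{7}
$$
This covers Example 2.

For general $p+2q>1$, choose rational numbers with $1-p<a_1<a_2<\min\{2q,1\}$. Let $\ell$ be the largest integer for which $j_1=\ell/a_1$ and $j_2=\ell/a_2$ are integers with $j_1+j_2\le n$. As before, the remaining observations receive zero rows. For $g=1,2$, let $U_g\in\mathbb R^{j_g\times\ell}$ have orthonormal columns and rows of squared norm $a_g$. Set
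$$
W=\frac1{\sqrt2}\begin{pmatrix}U_1\\-U_2\end{pmatrix},\qquad
R=\frac1{\sqrt2}\begin{pmatrix}U_1\\U_2\end{pmatrix},
$$
$$
P=\begin{pmatrix}I-U_1U_1'&0\\0&I-U_2U_2'\end{pmatrix},\qquad
D=\begin{pmatrix}I_{j_1}&0\\0&-I_{j_2}\end{pmatrix}.
$$
In block $g$, the leverages are $p_i=1-a_g<p$ and $q_i=a_g/2<q$. We have $M=RR'$, $DR=W$ and $DP=PD$, so $NDN=PDP$. Finally, $\operatorname{tr}(PD)=j_1-j_2\ge cn$. The result follows from (7) and Proposition 1. ∎

### Proof of Proposition 5

(i) Let $O\in\mathbb R^{n\times2}$ have orthonormal columns whose span contains $\mu_1$ and $\mu_2$. Define
$$
\xi=2\|O'AV\|_F^2+\|V'AV\|_F .
$$
Since $\|A\|\le3/\eta$ and $\operatorname{diag}A=0$, Assumption HE and Lemma A.1(i) give $\mathbb E\xi\le C\sqrt n$. Choose $C_0$ so that $\xi\le C_0\sqrt n$ with probability at least $1-\alpha$.

Under the null, $\Pi u=0$ for some unit vector $u\in\mathbb R^2$, and then $u'Y'AYu=u'V'AVu\le\xi$. Under the alternative, $Z'AZ\succeq I_k$ implies that for every unit vector $u$,
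$$
u'Y'AYu\ge\|\Pi u\|^2-2\|\Pi u\|\,\|O'AV\|_F-\|V'AV\|_F\ge\Delta/2-\xi .
$$
Both claims follow.

(ii) Use the distributions in the proof of Proposition 3, without the vectors $J_i$. Take $b^2=n$ and a constant $h$ small enough that $\zeta\le0.1$ in (6). Under $\mathbb P_1$, the parameters satisfy the null with probability tending to one.

Under $\mathbb P_0$, the vectors $\pi_1$ and $\pi_2$ are independent, and $\Pi'\Pi/n$ converges in probability to the diagonal matrix with elements $2\lambda h^2$ and $2\lambda$. With probability tending to one, the parameters thus lie in $\mathcal U_{cn}$ for $c=\lambda h^2$.

A test with size at most $1/4$ and power at least $3/4$ would force the distance between $\mathbb P_0$ and $\mathbb P_1$ to be at least $1/2-o(1)$. By Lemma A.2, it is at most $0.2$. ∎
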